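# Sharp conditions for the convergence of sequential linear programming in nonconvex variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels and Roubíček solve the Young-measure relaxation of $\int_\Omega F(\nabla u)+G(x,u)\,dx$, $\Omega\subset\mathbb R^n$, by a sequence of linear programs. They prove convergence when $G'_u$ has a small Lipschitz constant and the convex envelope $F^{**}$ is uniformly convex in one fixed direction. We study how far the second hypothesis can be weakened, for $x$-independent $F$ with $p$-growth, $p\ge2$, and $F^{**}\in C^1$. If $n=2$ or $p<4$, it is necessary: without it, there are convex quadratic $G$ of arbitrarily small curvature for which the iteration fails to converge from an open set of initial guesses. For all $n\ge3$ and $p\ge4$, an explicit example shows that it is not necessary. For $n=3$ and nonconvex $F$ we find the exact condition, in which the fixed direction is replaced by the velocity field of a translation or a screw motion of the space of gradients.

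**Key Words.** Young measures, sequential linear programming, degenerate convexity, quasiconvex envelope, linear line complex.

**AMS Subject Classification:** 49J45, 49M05, 65K10.

## 1. Introduction

Scalar problems of the form

$$(\mathfrak P)\qquad\text{Minimize }\int_\Omega F(\nabla u)+G(x,u)\,dx\quad\text{subject to }u\in u_{\rm D}+W^{1,p}_0(\Omega)$$

need not have solutions when $F$ is nonconvex. After relaxation by Young measures, the first term is linear in the unknown measure. Bartels and Roubíček [1] also linearize $G$ at the previous iterate, and obtain a sequential linear programming (SLP) method that never evaluates the convex envelope $W:=F^{**}$. With

$$\mu(s,t):=\big(DW(t)-DW(s)\big)\cdot(t-s),$$

their convergence proof assumes a small Lipschitz constant for $G'_u$, and a unit vector $e$ and $c>0$ such that

$$\mu(s,t)\ge c\,\big(e\cdot(t-s)\big)^2\qquad\text{for all }s,t\in\mathbb R^n.\tag{D}$$

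For the double-well energy this estimate comes from Carstensen and Plecháč [7]. In [1, Section 7], condition (D) is singled out as a considerable restriction on the method.

Our aim is to decide whether the restriction belongs to the method or only to its proof. Call $F$ *stable* if the iteration converges from every initial guess whenever the Lipschitz constant of $G'_u$ is small enough. An *infinitesimal rigid motion* is a field $V(s)=m+Bs$ with $B^\top=-B$. Consider the condition that, for some such $V$ **without zeros**,

$$\mu(s,t)\ge\big(V(s)\cdot(t-s)\big)^2\qquad\text{for all }s,t\in\mathbb R^n.\tag{R}$$

Condition (D) is the case of a translation, $B=0$. In the plane there is no other case, while in $\mathbb R^3$ there are also screw motions. For $x$-independent $F$ with $p$-growth, $p\ge2$, and $W\in C^1$, we prove the following.

- If $n=2$ or $p<4$, then $F$ is stable if and only if (D) holds.
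- If $n=3$ and $F$ is nonconvex, then $F$ is stable if and only if (R) holds.
- For all $n\ge3$ and $p\ge4$, some nonconvex $F$ is stable although (D) fails for every $e$.

In the remaining cases we prove that (R) is sufficient, but give no characterization.

The difficulty is that a failure of (D) only provides nearly flat directions of $W$ at unrelated points $s$. A perturbation with zero boundary values has to combine several of them, while the field that selects these points has to be a gradient. This constraint can be circumvented for subquartic growth, but not always for quartic growth.

The closest earlier work beyond [1] concerns uniqueness for degenerate convex integrals; see [8, 11] for the role of the faces of $W$ under affine boundary data, and [3] for a particular degenerate integrand. We know of no earlier necessary condition of the above kind. Our main tool is a function on simple bivectors, a degenerate 2-norm in the sense of Gähler [12]. Convexity of such functions is studied in [5, 13]. Their quadratic case in four dimensions is governed by the Finsler–Thorpe lemma, see [2]; Lemma 6.2 is the substitute we need for nonquadratic functions.

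The paper is organized as follows. Section 2 recalls the iteration, and Section 3 identifies its convergence threshold $\Lambda$. Section 4 constructs the function on bivectors. Section 5 treats $n=2$ and $p<4$, and Section 6 treats $n=3$. The stable integrand violating (D) is given in Section 7. Section 8 revisits examples from [1].

## 2. The relaxed problem and the iterative algorithm

Throughout, $n\ge2$, $p\ge2$, and $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain. We fix $u_{\rm D}\in W^{1,p}(\Omega)$ and put $\mathcal X:=u_{\rm D}+W^{1,p}_0(\Omega)$. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We assume that $F:\mathbb R^n\to\mathbb R$ is continuous and that, with positive constants,

$$c_1|s|^p-c_0\le F(s)\le c_2(1+|s|^p),\qquad W=F^{**}\in C^1(\mathbb R^n).\tag{2.1}$$

Convexity then gives $|DW(s)|\le C(1+|s|^{p-1})$, and hence

$$0\le\mu(s,t)\le C(1+|s|+|t|)^p.\tag{2.2}$$

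Let $\mathcal G_\ell$ be the class of Carathéodory functions $G$, differentiable in $u$, with $G(\cdot,0)\in L^1(\Omega)$, $G'_u(\cdot,0)\in L^2(\Omega)$, and

$$|G'_u(x,u_1)-G'_u(x,u_2)|\le\ell|u_1-u_2|.$$

In step $k$ of the algorithm of [1], one minimizes

$$\int_\Omega\Big[\int_{\mathbb R^n}F(s)\,\nu_x(ds)+G'_u(x,u^{(k-1)})\,u\Big]dx$$

over $u\in\mathcal X$ and $L^p$-Young measures $\nu$ with barycentre $\nabla u$. Minimization in $\nu$ replaces the inner integral by $W(\nabla u)$, cf. [1, (3.12)]. Set

$$I(u):=\int_\Omega W(\nabla u)\,dx,\qquad\Phi(u):=I(u)+\int_\Omega G(x,u)\,dx.$$

The relaxed problem amounts to minimizing $\Phi$ on $\mathcal X$, and the iteration takes the following form.

**Algorithm (SLP).** Choose $u^{(0)}\in\mathcal X$. For $k=1,2,\dots$, let $u^{(k)}$ be a minimizer on $\mathcal X$ of
$$u\mapsto I(u)+\big(G'_u(\cdot,u^{(k-1)}),u\big).$$

Minimizers exist but need not be unique, and we call any resulting sequence a *run*. In [1] a run is stopped when $\|u^{(k)}-u^{(k-1)}\|$ falls below a tolerance. We say that $F$ is *stable* if there is $\ell>0$ such that, for every $G\in\mathcal G_\ell$, every run converges in $L^2(\Omega)$.

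A *tie line* is a line through two points $s\ne t$ with $\mu(s,t)=0$. Equivalently, it contains a segment on which $W$ is affine.

**Lemma 2.1.** *Every point of the open set $\{F>W\}$ lies on a tie line.*

*Proof.* By superlinear growth there is a convex combination $s=\sum\theta_is_i$, $\theta_i>0$, with $W(s)=\sum\theta_iF(s_i)$. The affine function $A$ tangent to $W$ at $s$ satisfies $A\le W\le F$ and $\sum\theta_iA(s_i)=W(s)$. So $A(s_i)=W(s_i)=F(s_i)$, and $DW(s_i)=DW(s)$. If $F(s)>W(s)$, then $s_i\ne s$. □

## 3. The convergence threshold

Define

$$\Lambda:=\inf\Big\{\frac1{\|w\|^2}\int_\Omega\mu(\nabla u,\nabla u+\nabla w)\,dx:\ u\in W^{1,p}(\Omega),\ 0\ne w\in W^{1,p}_0(\Omega)\Big\}.\tag{3.1}$$

By (2.2) the quotient is continuous in $(u,w)$, so it suffices to take smooth $u$ and $w\in C_c^\infty(\Omega)$.

**Lemma 3.1.** *The functional $I-\frac\ell2\|\cdot\|^2$ is convex on $\mathcal X$ if and only if $\ell\le\Lambda$.*

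*Proof.* For $w\in C_c^\infty(\Omega)$, the quotient is unchanged when $u$ is replaced by $\chi u+(1-\chi)u_{\rm D}$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ near $\operatorname{supp}w$. So the infimum may be restricted to $u\in\mathcal X$. Then $\ell\le\Lambda$ says exactly that the derivative of the functional is monotone. □

Part (i) below is the contraction argument of [1] with the best constant. For part (ii) we write the iteration as alternating minimization of a symmetric functional, a device used by Cancès and Le Bris [6] for the Roothaan algorithm.

**Theorem 3.2.** *(i) If $0\le\ell<\Lambda$ and $G\in\mathcal G_\ell$, then $\Phi$ has a unique minimizer $u$, and every run satisfies*
$$\|u^{(k)}-u\|\le(\ell/\Lambda)^k\|u^{(0)}-u\|.$$

*(ii) If $\ell>\Lambda$, there are $g\in C_c^\infty(\Omega)$, $\delta>0$, and a nonempty $W^{1,p}$-open set $\mathcal O\subset\mathcal X$ such that, for $G(x,u)=\frac\ell2(u-g(x))^2$, every run starting in $\mathcal O$ satisfies*
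$$\|u^{(k)}-u^{(k-1)}\|>\delta\qquad\text{for all }k\ge1.\tag{3.2}$$

*In particular, $F$ is stable if and only if $\Lambda>0$.*

*Proof.* (i) Let $u_1,u_2$ result from one step applied to $y_1,y_2\in L^2(\Omega)$. Their Euler–Lagrange equations give
$$\Lambda\|u_1-u_2\|^2\le\int_\Omega\mu(\nabla u_1,\nabla u_2)\,dx\le\ell\|y_1-y_2\|\,\|u_1-u_2\|.$$
So one step is a single-valued contraction of $L^2(\Omega)$. Its fixed point is a critical point of $\Phi$. By Lemma 3.1, $\Phi-\frac{\Lambda-\ell}2\|\cdot\|^2$ is convex, so this point is the unique minimizer.

(ii) By Lemma 3.1 and continuity, $I-\frac\ell2\|\cdot\|^2$ is not midpoint convex. Hence there are $v\in u_{\rm D}+C_c^\infty(\Omega)$ and $w\in C_c^\infty(\Omega)$ with
$$I(v+w)+I(v-w)-2I(v)-\ell\|w\|^2<0.\tag{3.3}$$
For $f\in W^{-1,p'}(\Omega)$ put
$$\Phi_f(u):=I(u)+\tfrac\ell2\|u\|^2-\langle f,u-u_{\rm D}\rangle,\qquad J_f(u,y):=\Phi_f(u)+\Phi_f(y)-\tfrac\ell2\|u-y\|^2.$$
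The left-hand side of (3.3) equals $J_f(v+w,v-w)-2\Phi_f(v)$. For $f=I'(v)+\ell v$, the function $v$ minimizes $\Phi_f$, so
$$J_f(v+w,v-w)<2\min_{\mathcal X}\Phi_f.$$
Both sides are continuous in $f$, because minimizers of $\Phi_f$ stay bounded when $f$ does. By density there are $g\in C_c^\infty(\Omega)$ and $\delta>0$ such that, for $f=\ell g$, the open set
$$\mathcal O:=\big\{y\in\mathcal X:\ J_f(v+w,y)<2\min\Phi_f-\tfrac\ell2\delta^2\big\}$$
contains $v-w$.

Up to terms independent of $u$, we have $J_f(u,y)=I(u)+\ell(y-g,u)$. Thus $u^{(k)}$ minimizes $J_f(\cdot,u^{(k-1)})$. Since $J_f$ is symmetric, $J_f(u^{(k)},u^{(k-1)})$ is nonincreasing in $k$. For $u^{(0)}\in\mathcal O$ we conclude that
$$2\min\Phi_f-\tfrac\ell2\|u^{(k)}-u^{(k-1)}\|^2\le J_f(u^{(k)},u^{(k-1)})\le J_f(v+w,u^{(0)})<2\min\Phi_f-\tfrac\ell2\delta^2.$$
This is (3.2). □

**Remark 3.3.** The failure survives discretization. Let $\Omega$ be polyhedral, $u_{\rm D}=0$, and the meshes shape regular. The scheme of [1, Section 4] uses piecewise affine $u$ and replaces $W$ by the convex envelope $W_d\ge W$ of the restriction of $F$ to a grid. As the grid becomes fine and exhausts $\mathbb R^n$, $W_d\to W$ locally uniformly. The discrete version of $J_f$ therefore dominates $J_f$, and its value at the interpolants of $v\pm w$ tends to $J_f(v+w,v-w)$. So (3.2) holds with the same $\delta$ on all sufficiently fine discretizations, starting from the interpolant of $v-w$.

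**Remark 3.4.** If $\Lambda=0$ and $p>2$, a fixed damping factor $\tau\in(0,1)$ does not restore convergence. Suppose one linearizes at $y^{(k)}=(1-\tau)y^{(k-1)}+\tau u^{(k)}$. Given $\ell>0$, put $\vartheta=\tau/(2-\tau)$ and apply (ii) with $\vartheta\ell$, obtaining a datum $g_0$. The associated $J_f$ is coercive and weakly lower semicontinuous. A minimizer $(\bar u+\bar w,\bar u-\bar w)$ has $\bar w\ne0$ and is a two-cycle of (SLP). Substitution shows that $\bar u\pm\vartheta\bar w$ is a two-cycle of the damped scheme for $G=\frac\ell2(u-g)^2$ with $g=\bar u-\vartheta(\bar u-g_0)$. Variable step sizes lead to the generalized conditional gradient method [4], to which our lower bounds do not apply.

## 4. Relaxation of the second variation

In this section we extract pointwise information from (3.1). Let $E:=\mathbb R^{n+1}$, identify $\xi\in\mathbb R^n$ with $(\xi,0)$, and write $\hat s:=(s,1)$. The line through $s\neq t$ is represented by the bivector $\hat s\wedge\hat t=\hat s\wedge(t-s)$. Let $\mathcal C:=\{x\wedge y:x,y\in E\}$ be the cone of simple bivectors.

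A *2-seminorm* is a function $N:\mathcal C\to[0,\infty)$ such that $y\mapsto N(x\wedge y)$ is a seminorm for every $x\in E$. Then $N(x\wedge y)=N(y\wedge x)$. In coordinates with respect to the basis $b_0=\hat0$, $b_i=\hat e_i$,

$$N(x\wedge y)\le\sum_{i,j}|x_i|\,|y_j|\,N(b_i\wedge b_j).\tag{4.1}$$

Hence $N(x\wedge y)$ is locally Lipschitz in $(x,y)$, and $N$ is continuous on $\mathcal C$. For a seminorm $H$ on $\mathbb R^n$ put

$$\lambda_1(H):=\inf_{0\ne w\in W^{1,p}_0(\Omega)}\frac1{\|w\|^2}\int_\Omega H(\nabla w)^2\,dx.$$

**Proposition 4.1.** *There is a 2-seminorm $N$ such that the seminorms $H_s(\xi):=N(\hat s\wedge\xi)$ satisfy*

$$H_s(t-s)^2\le\mu(s,t)\qquad\text{for all }s,t\in\mathbb R^n,\tag{4.2}$$

$$\Lambda\le\lambda_1(H_s)\qquad\text{for all }s\in\mathbb R^n.\tag{4.3}$$

*Proof. Step 1: linearization.* Let $W_\varepsilon:=W*\rho_\varepsilon$ with a standard mollifier, and define $\mu_\varepsilon$ from $W_\varepsilon$. Then $\mu_\varepsilon(s,t)=\int\rho_\varepsilon(y)\mu(s-y,t-y)\,dy$. Apply (3.1) to $u-y\cdot x$ and $\tau w$, average over $y$, and let $\tau\to0$. With $q(s,\xi):=D^2W_\varepsilon(s)\xi\cdot\xi$, this gives

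$$\Lambda\|w\|^2\le\int_\Omega q(\nabla u,\nabla w)\,dx\tag{4.4}$$

for all Lipschitz $u,w$ with $w=0$ on $\partial\Omega$.

*Step 2: the quasiconvex envelope.* Regard $q$ as a continuous nonnegative function of the $2\times n$ matrix with rows $s,\xi$. By [9, Theorems 5.3 and 6.9], the function

$$Q(s,\xi):=\inf\Big\{\int_{(0,1)^n}q(s+\nabla\varphi,\xi+\nabla\psi)\,dx:\ \varphi,\psi\in W^{1,\infty}_0((0,1)^n)\Big\}$$

is quasiconvex, and hence convex along all rank-one lines. The formula shows that $0\le Q\le q$ and $Q(s,\tau\xi)=\tau^2Q(s,\xi)$. Rank-one convexity makes $Q(s,\cdot)$ convex, so $Q(s,\cdot)^{1/2}$ is a seminorm.

Any two matrices of the form $(s+a\xi,b\xi)$ differ by a matrix of rank at most one. Thus $(a,b)\mapsto Q(s+a\xi,b\xi)$ is a finite convex function on $\mathbb R^2$. It vanishes on the line $b=0$, so it is constant on every parallel line:

$$Q(s+a\xi,\xi)=Q(s,\xi)\qquad\text{for all }a\in\mathbb R.\tag{4.5}$$

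In particular,

$$Q(s,\xi)\le\int_0^1q(s+a\xi,\xi)\,da=\mu_\varepsilon(s,s+\xi).\tag{4.6}$$

Now let $w$ be piecewise affine with compact support in $\Omega$. Nearly exhaust each simplex of its support by small disjoint cubes. On each cube, add to $(s\cdot x,w)$ a rescaled copy of an almost optimal pair $(\varphi,\psi)$ for $Q(s,\nabla w)$. These perturbations tend to zero uniformly with the size of the cubes, so (4.4) yields

$$\Lambda\|w\|^2\le\int_\Omega Q(s,\nabla w)\,dx.\tag{4.7}$$

By density, (4.7) holds for all $w\in W_0^{1,p}(\Omega)$.

*Step 3: passage to bivectors.* Let $E':=E\setminus\mathbb R^n$. For $x\in E'$ and $y\in E$ we can write $x\wedge y=\hat s\wedge\xi$. The bivector determines $\xi$ and, if $\xi\ne0$, it determines $s$ up to multiples of $\xi$. By (4.5), the number $M(x,y):=Q(s,\xi)^{1/2}$ depends only on $x\wedge y$.

Choosing $\hat s$ parallel to $x$ shows that $M(x,\cdot)$ is a seminorm. Also, $M$ is symmetric on $E'\times E'$. Since all $b_i$ lie in $E'$, the bound (4.1) holds for $M$. Hence $M$ is Lipschitz on bounded subsets of $E'\times E'$ and extends continuously to $E\times E$. By density, the extension is a seminorm in each variable and satisfies
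$$M(ax+by,cx+dy)=|ad-bc|\,M(x,y).$$
It therefore defines a 2-seminorm $N_\varepsilon$ with $N_\varepsilon(\hat s\wedge\xi)^2=Q(s,\xi)$.

*Step 4: the limit.* Since $W\in C^1$, we have $\mu_\varepsilon\to\mu$ locally uniformly. By (4.6), (4.1), and the Arzelà–Ascoli theorem, a subsequence of $N_\varepsilon$ converges locally uniformly to a 2-seminorm $N$. In the limit, (4.6) and (4.7) become (4.2) and (4.3). □

## 5. Necessity of directional convexity

Let $H_W$ be the pointwise supremum of all seminorms $H$ on $\mathbb R^n$ with $H(t-s)^2\le\mu(s,t)$ for all $s,t$. It is itself such a seminorm, so

$$\lambda_1(H_W)\le\Lambda.\tag{5.1}$$

A nonzero seminorm dominates the modulus of a nonzero linear form. With the one-dimensional Poincaré inequality, this shows that (D), $H_W\ne0$, and $\lambda_1(H_W)>0$ are equivalent.

**Theorem 5.1.** *(i) If $p<4$, then $\Lambda=\lambda_1(H_W)$.*

*(ii) If $n=2$, then $\lambda_1(H_W)\le\Lambda\le4\lambda_1(H_W)$.*

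*In either case, $F$ is stable if and only if (D) holds.*

*Proof.* Let $N$ be as in Proposition 4.1.

(i) For $s,t\in\mathbb R^n$, continuity of $N$, (4.2), and (2.2) give
$$N(s\wedge t)=\lim_{r\to\infty}r^{-2}N(\widehat{rs}\wedge\widehat{rt})\le C_{s,t}\lim_{r\to\infty}r^{p/2-2}=0.$$
Hence $|H_s(\xi)-H_0(\xi)|\le N(s\wedge\xi)=0$, so $H_s$ does not depend on $s$. Now (4.2) gives $H_0\le H_W$, and (4.3) gives $\Lambda\le\lambda_1(H_W)$. The reverse inequality is (5.1).

(ii) Any two bivectors over $\mathbb R^3$ are simple and have a common factor. So $N$ is a seminorm on $\bigwedge^2\mathbb R^3$. Put $P_\infty:=e_1\wedge e_2$. By the Hahn–Banach theorem there is a linear form $\phi$ with
$$\phi(P_\infty)=1,\qquad|\phi(P)|\,N(P_\infty)\le N(P)\quad\text{for all }P.$$
Since $\phi(\hat s\wedge\xi)=\phi(\hat0\wedge\xi)+\det(s,\xi)$, there is $s_0$ with $\phi(\hat s_0\wedge\xi)=0$ for all $\xi$. For any $s$, the difference $\hat s\wedge\xi-\hat s_0\wedge\xi$ is a multiple of $P_\infty$, so
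$$\hat s_0\wedge\xi=\hat s\wedge\xi-\phi(\hat s\wedge\xi)P_\infty.$$
Thus $H_{s_0}\le2H_s$ for all $s$, and (4.2) gives $H_{s_0}\le2H_W$. The claim follows from (4.3) and (5.1). □

## 6. Rigid motions and the three-dimensional case

**6.1. A sufficient condition.** The range of a skew matrix $B$ is $(\ker B)^\perp$. So $V(s)=m+Bs$ has no zero exactly when some unit vector $e$ satisfies $Be=0$ and $m\cdot e\ne0$. Let $D_e$ denote the width of $\Omega$ in the direction $e$. The following estimate uses the standard fact that $V(\nabla u)\cdot\nabla w$ is a null Lagrangian.

**Proposition 6.1.** *If (R) holds and $e$ is as above, then*
$$\Lambda\ge\pi^2(m\cdot e)^2/D_e^2>0.$$

*Proof.* Let $u$ be smooth, $w\in C_c^\infty(\Omega)$, $\zeta:=V(\nabla u)$, and $\kappa:=m\cdot e$. Skew-symmetry gives $\operatorname{div}\zeta=0$ and $\zeta\cdot e=\kappa$. After a translation, $|e\cdot x|<D_e/2$ in $\Omega$. Put $\alpha:=\pi/D_e$ and $\theta(x):=\alpha\tan(\alpha\,e\cdot x)$, so that $\operatorname{div}(\theta\zeta)=\kappa(\alpha^2+\theta^2)$. Integration by parts yields
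$$0\le\int_\Omega(\zeta\cdot\nabla w+\kappa\theta w)^2dx=\int_\Omega(\zeta\cdot\nabla w)^2dx-\kappa^2\alpha^2\|w\|^2.$$
By (R), $(\zeta\cdot\nabla w)^2\le\mu(\nabla u,\nabla u+\nabla w)$. □

**6.2. Null lines of a 2-seminorm.** For the rest of this section $n=3$. We use classical line geometry, see [14]. Identify $\bigwedge^2E$ with $\mathbb R^3\times\mathbb R^3$ so that $\hat s\wedge\xi=(\xi,s\times\xi)$, and put

$$\langle(\xi,\eta),(\xi',\eta')\rangle:=\xi\cdot\eta'+\xi'\cdot\eta.$$

Orthogonality of bivectors refers to this form, which has signature $(3,3)$. We have $\mathcal C=\{P:\langle P,P\rangle=0\}$. A nonzero $P\in\mathcal C$ represents a two-dimensional subspace of $E$, that is, a line in the projective closure of $\mathbb R^3$. Two lines meet if and only if their bivectors are orthogonal, and the bivectors then have a common factor.

Consequently, a 2-seminorm $N$ is a seminorm on every linear subspace contained in $\mathcal C$. With $Z:=\{P\in\mathcal C:N(P)=0\}$, it follows that

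$$P,P'\in\mathcal C\ \text{ and }\ P-P'\in Z\quad\Longrightarrow\quad N(P)=N(P').\tag{6.1}$$

Given $z_0,z_\infty\in\mathcal C$ with $\langle z_0,z_\infty\rangle=1$, the space $Y:=\{z_0,z_\infty\}^\perp$ has signature $(2,2)$. Define

$$z(X):=z_0+X-\tfrac12\langle X,X\rangle z_\infty\in\mathcal C\qquad(X\in Y).$$

Every $P\in\mathcal C$ with $\langle P,z_\infty\rangle\ne0$ is a multiple of some $z(X)$, and such $P$ are dense in $\mathcal C$. For $X,\tilde X\in Y$ and $R\in Y\cap\mathcal C$ we have

$$\langle z(X),z(\tilde X)\rangle=-\tfrac12\langle X-\tilde X,X-\tilde X\rangle,\tag{6.2}$$

$$z(X+tR)=z(X)+tR_X,\qquad R_X:=R-\langle X,R\rangle z_\infty.\tag{6.3}$$

The span of $z(X)$ and $R_X$ lies in $\mathcal C$. If $z_\infty\in Z$, then $N(R_X)=N(R)$ by (6.1).

**Lemma 6.2.** *Let $N$ be a 2-seminorm over $E=\mathbb R^4$. Suppose that the lines represented by $Z$ cover a nonempty open set $O\subset\mathbb R^3$. Then at least one of the following holds.*

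*(a) $N$ is the restriction to $\mathcal C$ of a seminorm on $\bigwedge^2E$.*

*(b) There is a bivector $\omega$ with $\langle\omega,\omega\rangle\ne0$ and $|\langle\omega,P\rangle|\le N(P)$ for all $P\in\mathcal C$.*

*Proof. Case 1: two distinct lines of $Z$ meet.* Their bivectors span a two-dimensional space $\Pi\subset Z$. The lines of $\Pi$ lie in one plane and cannot cover $O$, so there is $P_1\in Z\setminus\Pi$. Choose a basis $z_\infty,P_2$ of $\Pi$ with $\langle z_\infty,P_1\rangle=0$, and any $z_0\in\mathcal C$ with $\langle z_0,z_\infty\rangle=1$.

Both $P_1$ and $P_2$ lie in $z_\infty^\perp=\mathbb Rz_\infty\oplus Y$. Their $Y$-components $R_1,R_2$ are linearly independent and belong to $Z$ by (6.1). With $Y_0:=\operatorname{span}\{R_1,R_2\}$, (6.1) and (6.3) give

$$N(z(X+X_0))=N(z(X))\qquad\text{for all }X\in Y,\ X_0\in Y_0.\tag{6.4}$$

The plane $Y_0$ has a complement $Y_1$ in $Y$ with $Y_1\subset\mathcal C$. To see this, identify $Y$ with $\mathbb R^{2\times2}$ so that the quadratic form is the determinant. Then $R_i=x_i\otimes y_i$, and after a transposition if necessary, $y_1,y_2$ are independent. Take $Y_1=x\otimes\mathbb R^2$ with $x$ parallel to neither $x_1$ nor $x_2$.

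Let $T$ be the projection of $\bigwedge^2E$ onto $\mathbb Rz_0+Y_1$ along $\mathbb Rz_\infty+Y_0$. Its range lies in $\mathcal C$, so $N\circ T$ is a seminorm. For $X_i\in Y_i$ we have $Tz(X_0+X_1)=z(X_1)$. By (6.4), $N$ and $N\circ T$ agree at every $z(X)$, and hence on $\mathcal C$ by homogeneity and density. This proves (a).

*Case 2: distinct lines of $Z$ never meet.* Since $Z$ contains more than one line, we can choose both $z_0$ and $z_\infty$ in $Z$. Put
$$S:=\{X\in Y:z(X)\in Z\}.$$
Then $0\in S$, and the lines of $Z$ are $z_\infty$ and the $z(X)$ with $X\in S$. Nonzero elements of $Y\cap\mathcal C$ are orthogonal to $z_\infty$, so they are not in $Z$. By compactness, $N$ is comparable to a Euclidean norm on $Y\cap\mathcal C$. Moreover, (6.1) and (6.3) give

$$N(z(X+R))=N(R)\qquad\text{for }X\in S,\ R\in Y\cap\mathcal C.\tag{6.5}$$

*Step 1: $S$ lies in a plane.* Let $X\ne\tilde X$ be in $S$ and $A:=\tilde X-X$. By (6.2), $\langle A,A\rangle\ne0$. We claim that the reflection
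$$\sigma_AR:=R-2\frac{\langle R,A\rangle}{\langle A,A\rangle}A$$
preserves $N$ on $Y\cap\mathcal C$. This is clear if $\langle R,A\rangle=0$. Otherwise we may scale $R$ so that $\sigma_AR=R-A$. Then $X+R=\tilde X+\sigma_AR$, and (6.5) gives $N(R)=N(\sigma_AR)$.

The cone $Y\cap\mathcal C$ spans $Y$, so the group $\Gamma$ generated by these reflections is bounded. It therefore preserves a Euclidean scalar product on $Y$. The symmetric operator representing $\langle\cdot,\cdot\rangle$ in this scalar product commutes with $\Gamma$. Its positive and negative spectral subspaces are mutually orthogonal, $\Gamma$-invariant planes on which $\langle\cdot,\cdot\rangle$ is definite.

The $(-1)$-eigenspace of $\sigma_A$ is $\mathbb RA$, so each $A\in S-S$ lies in one of these two planes. Since $0\in S$, the whole of $S$ lies in a single one of them. Call it $Y'$, and call the other $Y''$. We decompose $X=X'+X''$ accordingly, and use the Euclidean norm $|X|:=|\langle X,X\rangle|^{1/2}$ on each plane. Thus $R\in Y$ belongs to $\mathcal C$ exactly when $|R'|=|R''|$.

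*Step 2: $S$ has interior points in $Y'$.* By (6.2), the lines $z(X)$, $X\in Y'$, are pairwise disjoint, and none meets $z_\infty$. Let $S_0$ be the open set of those $X\in Y'$ whose line meets $O$. It is nonempty, because $z_\infty$ alone does not cover $O$. Through any point of $O$ on such a line passes a line of $Z$, which by disjointness is the same line. Hence $S_0\subset S$.

It follows that $\Gamma$ contains $\sigma_A$ for every nonzero $A\in Y'$. These reflections fix $Y''$ and act transitively on each circle about the origin of $Y'$. Therefore

$$N(R)=\beta(R'')\qquad\text{for }R\in Y\cap\mathcal C,\tag{6.6}$$

where $\beta(tR'')=|t|\beta(R'')$ and $\beta(R'')\ge c|R''|$ with some $c>0$.

*Step 3: a global lower bound.* Let $X\in Y$ with $X''\ne0$. Choose $R\in Y\cap\mathcal C$ with $R''=X''$, and put $X_0:=X-R\in Y'$. For $X_1\in S_0$ with $\langle X_1-X_0,R'\rangle\neq0$, the vector $X_0+tR-X_1$ belongs to $\mathcal C$ when
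$$t=\frac{\langle X_1-X_0,X_1-X_0\rangle}{2\langle X_1-X_0,R'\rangle}.$$
This continuous function of $X_1$ has its level sets on circles, so its values include an open interval not containing $0$. For such $t$, (6.3), (6.5), and (6.6) give
$$N\big(z(X_0)+tR_{X_0}\big)=N(X_0+tR-X_1)=|t|\,\beta(X'').$$
So the seminorm $(a,t)\mapsto N(az(X_0)+tR_{X_0})$ agrees on an open subset of $\mathbb R^2$ with one of the linear functions $\pm t\beta(X'')$. Being convex and even, it dominates $|t|\beta(X'')$ everywhere. Taking $a=t=1$, we obtain
$$N(z(X))\ge c|X''|,$$
which also holds trivially if $X''=0$.

Finally choose $\omega\in Y''$ with $|\omega|=c$. Then $\langle\omega,\omega\rangle\ne0$ and $|\langle\omega,z(X)\rangle|\le c|X''|\le N(z(X))$. Homogeneity and density give (b). □

**6.3. The characterization.** Nonconvexity of $F$ supplies the open set required in Lemma 6.2.

**Theorem 6.3.** *Let $n=3$, and let $F$ satisfy (2.1) and be nonconvex. Then $F$ is stable if and only if (R) holds.*

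*Proof.* Sufficiency follows from Proposition 6.1 and Theorem 3.2. Conversely, let $\Lambda>0$ and take $N$ from Proposition 4.1. By (4.2) every tie line belongs to $Z$. By Lemma 2.1, Lemma 6.2 applies with $O=\{F>W\}$.

To a bivector $\omega=(b,m)$ associate the infinitesimal rigid motion $V_\omega(s):=m+b\times s$. Then
$$\langle\omega,\hat s\wedge\xi\rangle=V_\omega(s)\cdot\xi,\qquad V_\omega(s)\cdot b=m\cdot b=\tfrac12\langle\omega,\omega\rangle.$$
In case (b), $V_\omega$ has no zero, and (4.2) gives (R).

In case (a), let $U$ be the kernel of the extended seminorm. Every $\omega\in U^\perp$ has a positive multiple with $|\langle\omega,\cdot\rangle|\le N$. It therefore suffices to find $\omega\in U^\perp$ such that $V_\omega$ has no zero.

Suppose there is none. Then every $(b,m)\in U^\perp$ satisfies $m\cdot b=0$, and $b=0$ implies $m=0$. So $U^\perp$ is the graph of a linear map $L$, defined on a subspace of $\mathbb R^3$, with $Lb\cdot b=0$. If $\Pi$ is the Euclidean projection onto that subspace, then
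$$L\Pi-(L\Pi)^\top(\mathrm{Id}-\Pi)$$
is a skew extension of $L$ to $\mathbb R^3$. Hence $Lb=s_0\times b$ for some $s_0$, and $V_\omega(s_0)=0$ for all $\omega\in U^\perp$. This means that $\hat s_0\wedge\xi\in U$ for all $\xi$, that is, $H_{s_0}=0$. By (4.3), $\Lambda=0$, a contradiction. □

**Remark 6.4.** Instability can be certified without computing $F^{**}$, since an affine minorant that touches $F$ at two points produces a tie line. If $n=2$ or $p<4$, then $n$ tie lines with linearly independent directions exclude stability. For nonconvex $F$ on $\mathbb R^3$ and any $p\ge2$, six tie lines with linearly independent vectors $(\xi,s\times\xi)$ do so.

## 7. Illustrative example: twisted tie lines

We now show that screw motions do occur, so that the restrictions on $n$ and $p$ in Theorem 5.1 are sharp. Let $n\ge3$ and $p\ge4$, and put

$$r_1(s):=\sqrt{s_2^2+(s_3-2)^2},\qquad r_2(s):=\sqrt{s_1^2+(s_3+2)^2}.$$

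For $n=3$ these are the distances from two skew lines. Let $\psi(r):=(3+6r^2-r^4)/8$ for $0\le r\le1$, and $\psi(r):=r$ for $r\ge1$. This function is convex and $C^2$, with $\psi'(r)\ge\min\{r,1\}$. Define

$$F(s):=\big||s|^2-1\big|^{p/2}+\psi(r_1(s))+\psi(r_2(s)).\tag{7.1}$$

**Theorem 7.1.** *For $n\ge3$ and $p\ge4$, the function (7.1) is nonconvex and satisfies (2.1). Condition (D) fails for every direction. Nevertheless $F$ is stable, and*
$$\Lambda\ge\frac{\pi^2}{16D_e^2},\qquad e=\frac{e_1+e_2}{\sqrt2}.$$

*Proof.* Consider the convex $C^1$ function
$$W(s):=(|s|^2-1)_+^{p/2}+\psi(r_1(s))+\psi(r_2(s)).$$
It equals $F$ for $|s|\ge1$, while $W=r_1+r_2<F$ for $|s|<1$. For $|s|<1$ put
$$\xi(s):=\frac{s_1}{s_3+2}\,e_1+\frac{s_2}{s_3-2}\,e_2+e_3.$$
Along the chord $s+t\xi(s)$ of the unit ball,
$$r_1=\Big(1+\frac t{s_3-2}\Big)r_1(s),\qquad r_2=\Big(1+\frac t{s_3+2}\Big)r_2(s).$$
So $W$ is affine on this chord and equals $F$ at its ends. Hence $W=F^{**}$.

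The directions $\xi(0)=e_3$, $\xi(e_1/2)=e_3+e_1/4$, and $\xi(e_2/2)=e_3-e_2/4$ are directions of tie lines, and so are $e_4,\dots,e_n$. They span $\mathbb R^n$, so (D) fails.

To verify (R), let
$$V_1(s):=(2-s_3)e_2+s_2e_3,\qquad V_2(s):=(2+s_3)e_1-s_1e_3,\qquad V:=V_1+V_2.$$
Then $V=m+Bs$ with $B$ skew, $Be=0$, and $m\cdot e=2\sqrt2$. The tangential eigenvalue of the Hessian of a radial function gives, where $r_i>0$,
$$D^2[\psi(r_i)]\ge\psi'(r_i)\,r_i^{-3}\,V_i\otimes V_i.$$
Where $r_i=0$, the field $V_i$ vanishes. For $|s|\le2$ with $|s|\ne1$, we have $r_i\le4$, and therefore
$$D^2W(s)\xi\cdot\xi\ge\tfrac1{64}\big((V_1\cdot\xi)^2+(V_2\cdot\xi)^2\big)\ge\tfrac1{128}(V(s)\cdot\xi)^2.$$
For $|s|\ge2$, we have $|V(s)|\le r_1+r_2\le4|s|$, and therefore
$$D^2W(s)\xi\cdot\xi\ge p(|s|^2-1)^{p/2-1}|\xi|^2\ge3|s|^2|\xi|^2\ge\tfrac3{16}(V(s)\cdot\xi)^2.$$

The map $DW$ is locally Lipschitz, a segment meets the unit sphere at most twice, and $V(s+a\xi)\cdot\xi$ is independent of $a$. Integration along $[s,t]$ thus gives
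$$\mu(s,t)\ge\tfrac1{128}\big(V(s)\cdot(t-s)\big)^2.$$
Proposition 6.1, applied to $V/\sqrt{128}$, completes the proof. □

**Remark 7.2.** Stability in this example depends on arbitrarily large gradients. Outside any ball of radius greater than $1$ about the origin, replace the first term of (7.1) by its $C^1$ continuation that is affine in $|s|^2$. The new integrand has quadratic growth and retains the tie lines found above. By Theorem 5.1 it is not stable.

## 8. Further examples

**8.1. The broken-extremal energy.** In [1, Section 6], $F(s)=|s-a|^2|s+a|^2$ with $a=(\cos\frac\pi6,\sin\frac\pi6)$, $\Omega=(0,K)^2$, and $G=(u-g)^2$. Convergence is established there for $K<2\sqrt2$.

By [7], $W(s)=(|s|^2-1)_+^2+4(a^\perp\cdot s)^2$. So $\mu(s,t)\ge8(a^\perp\cdot(t-s))^2$, with equality on the unit disc. Taking $u=0$ and small smooth $w$ in (3.1) shows that
$$\Lambda=8\lambda_1(H),\qquad H(\xi)=|a^\perp\cdot\xi|.$$
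Let $L=2K/\sqrt3$ be the length of the longest chord of $\Omega$ parallel to $a^\perp$. The Poincaré inequality on chords gives $\lambda_1(H)\ge\pi^2/L^2$, and test functions on thin rectangles give equality; cf. [10] for such degenerate eigenvalues. Hence
$$\Lambda=6\pi^2/K^2.$$
Since $\ell=2$, every run converges for every $g\in L^2(\Omega)$ if $K<\sqrt3\,\pi$. If $K>\sqrt3\,\pi$, convergence fails for some smooth $g$ and an open set of initial guesses.

In general, under (D), Proposition 6.1 gives the contraction factor $\ell D_e^2/(\pi^2c)$. The factor printed in [1, (3.7)] is $\ell D_e/c$, which does not scale correctly with the domain. It follows from ours when $D_e\le\pi^2$, and this includes the computations of [1].

**8.2. Wells with unequal moduli.** Let $a_1\ne a_2$, $\kappa>0$, and
$$F(s)=\min\big\{\tfrac12|s-a_1|^2,\ \tfrac\kappa2|s-a_2|^2\big\}.$$
For $\kappa=1$, condition (D) holds by [1, Lemma 7.2]. In general the conjugate is $F^*=\max\{\phi_1,\phi_2\}$, where
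$$\phi_1(\sigma)=\tfrac12|\sigma|^2+a_1\cdot\sigma,\qquad\phi_2(\sigma)=\tfrac1{2\kappa}|\sigma|^2+a_2\cdot\sigma.$$
It is strictly convex, so $W\in C^1$.

For $\kappa\ne1$, the set $\{\phi_1=\phi_2\}$ is a sphere of positive radius. At each of its points, $\partial F^*(\sigma)$ is a nondegenerate segment normal to the sphere, and $W$ is affine on that segment. So there are tie lines in all directions, and $F$ is not stable by Theorem 5.1. An arbitrarily small difference of the moduli thus destroys stability.

**8.3. Rotation-invariant energies.** Let $F(s)=f(|s|)$ be nonconvex and satisfy (2.1), with $f$ extended evenly to $\mathbb R$. The optimal design energies of [1, Section 7.2] have this form. Then $W(s)=f^{**}(|s|)$, and $f^{**}$ is affine on some interval. Every line through the origin is therefore a tie line. By (4.2) and (4.3), $H_0=0$ and $\Lambda=0$. Hence no such $F$ is stable, for any $n\ge2$ and $p\ge2$.
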